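\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T_\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Od}{\Omega\cdot\nabla}
\newcommand{\Loss}{\mathit{Loss}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{A neural network loss for the linear transport equation that is stable and consistent uniformly in the Knudsen number on Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deep neural network (DNN) approach to the linear transport equation with inflow data in the diffusive scaling. The domain is any bounded Lipschitz domain in $\R^3$. The scattering kernel is bounded above and below, and Lipschitz in space near the boundary. We prove that the mean-square loss controls the error, also inside the boundary layer, with a constant independent of the Knudsen number and of the final time. This is a kinetic counterpart of Dahlberg's theorem on the $L^2$ Dirichlet problem. It remains true when the residual is given a very small weight near the boundary. For the weighted loss, networks that receive the distance to the boundary as an input reach any accuracy with a number of neurons independent of the Knudsen number. Here the initial data and source are isotropic, and the inflow data are arbitrary in $L^2$. For such data we also obtain the diffusion limit on every Lipschitz domain. Quadrature and training are not analysed.
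\end{abstract}

\section{Introduction}

Deep learning methods for partial differential equations look for the solution among neural networks. They minimize a loss function made of the mean-square residuals of the equation and of its initial and boundary conditions. No mesh is needed, which is attractive for kinetic equations in complicated geometry. For the linear transport equation, Chen, Liu and Mu \cite{CLM} justified the approach in two steps: the loss can be made small if the solution is $C^1$, and a small loss implies a small $L^2$ error. They left problems with multiple scales for future work.

The relevant scale in neutron and radiation transport is the Knudsen number $\e$, and both steps degenerate as $\e\to0$. The energy estimate multiplies the boundary loss by $1/\e$. Moreover, inflow data that depend on the direction create a boundary layer of width $\e$. An error of fixed size in the layer profile produces a residual whose $L^2$ norm is of order $\e^{-3/2}$. The first difficulty seems to ask for a stronger loss and the second for a weaker one.

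Several works address small $\e$. Manteuffel, Ressel and Starke \cite{MRS} weight the isotropic and anisotropic parts of the residual differently in a least-squares functional. Jin, Ma and Wu \cite{JMW} build networks on a micro--macro decomposition; see \cite{ACHY,WL} for error estimates. Closest to us, Lu, Wang and Xu \cite{LWX} give a uniform $L^2$ stability result for a micro--macro loss for the stationary equation, and use a half-space corrector for anisotropic inflow. We know of no result giving both a uniform error bound and a uniform network size when boundary layers meet edges or corners.

In such geometry even the limit $\e\to0$ of the exact solution is only partly understood. The classical boundary layer theory \cite{BLP,BSS} concerns smooth domains, and Wu and Guo \cite{WG} showed that its expansion fails in $L^\infty$ already in a disk. Guo and Wu \cite{GW} proved the $L^2$ rate $\e^{1/2}$ for smooth domains, convex or not. Planar polygons were treated recently by Ouyang and Wu \cite{OW}. Egger and Schlottbom \cite{ES} allow low regularity, in a setting with no boundary layer at leading order.

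We work on an arbitrary bounded Lipschitz domain, under assumption (A) below on the scattering kernel. We introduce a weighted loss that is smaller than the loss of \cite{CLM}, and show the following.
\begin{itemize}
\item[1)] Let the initial data and source be isotropic, and let all data be square integrable. Then the loss can be made arbitrarily small with a number of neurons independent of $\e$, if the distance to the boundary is an input (Theorem \ref{thm:loss}).
\item[2)] The loss controls the error in the interior, in the boundary layer and on the outgoing boundary. The constant is independent of $\e$ and of the final time (Theorem \ref{thm:stab}).
\item[3)] For the data in 1), the solution converges to that of the diffusion equation. Its boundary value comes from the half-space problem for the almost everywhere defined normal (Theorem \ref{thm:limit}).
\item[4)] For stationary problems in a homogeneous, purely scattering medium, the $L^2$ rate is $\e$ for isotropic inflow data in $H^1$. On polyhedra it is $\e^{1/2}$ for bounded anisotropic data that are Lipschitz on each face (Theorem \ref{thm:rate}).
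\end{itemize}

The central result is 2). Dahlberg \cite{D} proved that a harmonic function on a Lipschitz domain is controlled by the $L^2$ norm of its boundary values. We prove such a bound for the transport equation, uniformly in $\e$. Duality arguments for smooth domains use $H^2$ regularity of the limit problem, which fails here. We borrow instead an idea of Shen \cite{Sh} from elliptic homogenization: a convergence rate $\e^{1/2}$ in the energy norm already implies a uniform boundary estimate. Related estimates for random walks in Lipschitz domains are due to Varopoulos \cite{V}.

Section \ref{sec:eq} introduces the equation, and Section \ref{sec:nn} the networks and the loss. Section \ref{sec:main} proves 1) and 2), and Section \ref{sec:limit} proves 3) and 4). Section \ref{sec:con} concludes.

\section{The transport equation}\label{sec:eq}

Let $X\subset\R^3$ be a bounded Lipschitz domain with outer normal $n$ and surface measure $dS$. Put
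\[
d(x)=\dist(x,\partial X),\qquad X_s=\{x\in X:d(x)<s\},\qquad s_0=1+\operatorname{diam}X,
\]
\[
\gamma_\pm=\{(x,\Omega)\in\partial X\times\Sp:\ \pm n\cdot\Omega>0\},\qquad \Sigma=(0,T)\times\partial X .
\]
The measure $d\Omega$ on $\Sp$ has total mass one. We write $\av f=\int f\,d\Omega$ and $f^\perp=f-\av f$. For $0<\e\le1$ we consider
\begin{equation}\label{eq}
\partial_t\psi+\cT\psi+\sigma_a\psi=\mathcal Q,\qquad \psi|_{t=0}=\psi_0,\qquad \psi|_{\gamma_-}=h,
\end{equation}
where $\sigma_a=\sigma_a(x)\ge0$ is bounded and
\[
\cT=\frac1\e\Od+\frac1{\e^2}\cL,\qquad \cL f=\sigma_sf-Kf,\qquad
Kf=\int_{\Sp}k(x,\Omega\cdot\Omega')f(\Omega')\,d\Omega',\qquad\sigma_s=K1 .
\]
This is the model of \cite{CLM} in the diffusive scaling. We assume throughout:
\begin{itemize}
\item[(A)] $k$ is measurable and $0<k_0\le k\le k_1$. For some $d_0>0$, $|k(x,\cdot)-k(y,\cdot)|\le k_2|x-y|$ for all $x,y\in X_{d_0}$.
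\end{itemize}
Thus the medium may be discontinuous away from the boundary. Unless stated otherwise, the constants in $\lesssim$ depend only on $X$ and the constants in (A).

The operator $\cL$ is self-adjoint on $L^2(\Sp)$ and commutes with $\Omega\mapsto-\Omega$. It satisfies
\[
\cL1=0,\qquad \av{f\cL f}\ge k_0\av{|f^\perp|^2},\qquad \cL\Omega=\sigma\Omega,
\]
where $\sigma(x)=\int k(x,\Omega\cdot\Omega')(1-\Omega\cdot\Omega')\,d\Omega'\in[k_0,k_1]$. The diffusion coefficient is $a=1/(3\sigma)$.

We write $\|f\|_Y$ for the norm of $L^2(Y\times\Sp)$, $\|f\|=\|f\|_X$, and $(\cdot,\cdot)$ for the inner product of the latter. The norm of $L^2(\gamma_\pm,|n\cdot\Omega|\,dS\,d\Omega)$ is $|f|_\pm$. For functions of time, these norms include integration over $(0,T)$.

We recall the standard theory for fixed $\e$. By the area formula, almost every line meets $\partial X$ transversally in finitely many points. On the resulting chords, $dx\,d\Omega=|n\cdot\Omega|\,dS\,d\Omega\,dy$, where $y$ is arc length. If $f,\Od f\in L^2$, then $f$ has traces at the ends of almost every chord. Green's formula holds for such functions when $|f|_-<\infty$ or $|f|_+<\infty$. For square integrable data, \eqref{eq} has a unique solution $\psi_\e\in C([0,T];L^2)$.

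Let $\tau(x,\Omega)=\inf\{y>0:x-y\Omega\notin X\}$. The stationary problem $\cT\Psi=r$, $\Psi|_{\gamma_-}=\beta$ is equivalent to
\begin{equation}\label{mild}
\Psi(x,\Omega)=A(\tau)\beta(x-\tau\Omega,\Omega)+\int_0^\tau A(y)\,(\e r+\e^{-1}K\Psi)(x-y\Omega,\Omega)\,dy,
\end{equation}
with $A(y)=\exp(-\e^{-1}\int_0^y\sigma_s(x-y'\Omega)\,dy')$. The operator acting on $\Psi$ on the right is positive. Its norm is at most $1-e^{-k_1s_0/\e}$ on $L^\infty$ and on $L^1(\sigma_s\,dx\,d\Omega)$, hence on $L^2(\sigma_s\,dx\,d\Omega)$. So \eqref{mild} has a unique $L^2$ solution, and every $L^2$ function that satisfies \eqref{mild} with ``$\le$'' lies below it.

\section{The Neural Network approach}\label{sec:nn}

Fix an activation function $\bar\sigma\in C^1(\R)$ that is not a polynomial. A two-layer network with $N$ neurons is a function $\xi\mapsto c_0+\sum_{i=1}^Nc_i\bar\sigma(w_i\cdot\xi+b_i)$. Let $\mathcal N_{N,\e}$ be the set of functions
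\begin{equation}\label{ansatz}
\psi^{nn}=\rho^{nn}(t,x)+\e\,g^{nn}(t,x,\Omega)+e^{-z}B^{nn}(t,x,e^{-z},\Omega),\qquad z=d(x)/\e,
\end{equation}
where $\rho^{nn},g^{nn},B^{nn}$ are two-layer networks with at most $N$ neurons each. The first two terms are the micro--macro form of \cite{JMW,LWX}. The third represents the boundary layer. It uses neither the normal vector nor a precomputed half-space solution.

\subsection{Definition of loss functions}

For a function $\psi$ let $r=\partial_t\psi+\cT\psi+\sigma_a\psi-\mathcal Q$ be its residual. With the weight
\[
\omega(x)=\min\big\{1,\ \e^{3/2}(1+d(x)/\e)^2\big\}
\]
we define
\[
\Loss_{\rm GE}=\|\omega\av r\|^2+\|\min\{\omega,\e\}\,r^\perp\|^2,\qquad
\Loss_{\rm IC}=\|\psi(0)-\psi_0\|^2,\qquad
\Loss_{\rm BC}=|\psi-h|_-^2,
\]
and
\begin{equation}\label{loss}
\Loss_\e(\psi)=\Loss_{\rm GE}+\Loss_{\rm IC}+\Loss_{\rm BC}.
\end{equation}
Away from the boundary, the relative weight $\e$ of $r^\perp$ is that of \cite{MRS}. The loss of \cite{CLM} is obtained by replacing $\omega$, $\min\{\omega,\e\}$ and $|n\cdot\Omega|$ by $1$. It is therefore at least $\Loss_\e$.

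We measure errors in the norm
\begin{equation}\label{norm}
\|e\|_{*}^2=\sup_{s\ge\e}\frac1s\|e\|_{X_s}^2+|e|_+^2 .
\end{equation}
The choice $s=s_0$ gives the $L^2$ norm on $(0,T)\times X\times\Sp$. The choice $s=\e$ gives the mean-square error in the boundary layer.

\section{Analysis main results}\label{sec:main}

We first show that the loss can be made small uniformly in $\e$, and then that it controls the error uniformly in $\e$. The two proofs are independent of each other.

\subsection{Preliminaries}

We use the universal approximation theorem in the following form.

\begin{lemma}[{\cite[Theorem 4.1]{P}}]\label{lem:uat}
Two-layer networks are dense in $C^1(\R^m)$ for uniform convergence, with first derivatives, on compact sets.
\end{lemma}

The next lemma is a Poincar\'e inequality near the boundary.

\begin{lemma}\label{lem:poin}
If $f|_{\gamma_-}=0$, then for all $s>0$
\begin{equation}\label{poin}
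\|f\|_{X_s}\lesssim s\|\Od f\|_{X_{3s}}+\|f^\perp\|_{X_s}.
\end{equation}
If $f$ depends on time, $f|_{\gamma_-}=0$ and $(\e\partial_t+\Od+\e\sigma_a)f=F$, then
\begin{equation}\label{point}
\|f\|_{X_s}\lesssim s\|F\|+(\e s)^{1/2}\|f(0)\|+\|f^\perp\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal A=\{\tau<3s\}\subset X_{3s}\times\Sp$. Integration along chords gives
\[
\|f\|_{L^2(\mathcal A)}\le3s\|\Od f\|_{L^2(\mathcal A)}.
\]
In the time-dependent case, since $\sigma_a\ge0$,
\[
|f(t,x,\Omega)|\le 1_{t<\e\tau}|f(0,x-t\Omega/\e,\Omega)|+\int_0^{\min(\tau,t/\e)}|F(t-\e y,x-y\Omega,\Omega)|\,dy .
\]
So the norm of $f$ on $(0,T)\times\mathcal A$ is at most $(3\e s)^{1/2}\|f(0)\|+3s\|F\|$.

Since $X$ is Lipschitz, the ball of centre $x\in X$ and radius $2d(x)$ contains a ball of radius comparable to $d(x)$ that lies outside $X$. Hence for $x\in X_s$ the section $\mathcal A_x\subset\Sp$ has measure bounded below. Therefore $|\av f|^2\lesssim\int_{\mathcal A_x}|f|^2d\Omega+\av{|f^\perp|^2}$ on $X_s$, and both claims follow.
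\end{proof}

The following Rellich-type estimate and its proof by translations are due to Savar\'e \cite{Sa}.

\begin{lemma}\label{lem:rel}
If $u\in H^1_0(X)$ and $\Delta u\in L^2(X)$, then for all $\ell>0$
\[
\|\nabla u\|_{X_\ell}^2\lesssim\ell\,\|\nabla u\|\,(\|\Delta u\|+\|\nabla u\|).
\]
\end{lemma}

\begin{proof}
Only small $\ell$ matter. By a partition of unity it suffices to treat $v=\theta u$, where the smooth cutoff $\theta$ is supported in a chart in which $X=\{x_3>\phi(x_1,x_2)\}$. We have $\|\nabla v\|\lesssim\|\nabla u\|$ and $\|\Delta v\|\lesssim\|\Delta u\|+\|\nabla u\|$. Extend $v$ by zero and put $v_y(x)=v(x_1,x_2,x_3-y)$. For small $y>0$, $v_y\in H^1_0(X)$ and $\|\nabla v_y\|=\|\nabla v\|$. Hence
\[
\|\nabla(v_y-v)\|^2=-2(\nabla v,\nabla(v_y-v))=2(\Delta v,v_y-v)\le2y\|\Delta v\|\|\nabla v\| .
\]
Finally, $v_y$ vanishes on $X_\ell$ if $y$ is a large enough multiple of $\ell$.
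\end{proof}

We next recall the half-space problem, with the classical argument \cite{BLP,BSS}. Fix $x\in\partial X$ at which $n$ exists. Let $\cL$ be the operator at $x$, and put $\mu=-n\cdot\Omega$ and $\mu_+=\max(\mu,0)$.

\begin{lemma}\label{lem:milne}
For bounded $h$ there is a unique bounded solution of
\[
\mu\partial_zU+\cL U=0\quad(z>0),\qquad U(0,\Omega)=h(\Omega)\quad(\mu>0).
\]
There is a number $\Lambda_xh$, linear in $h$, such that $V=U-\Lambda_xh$ satisfies
\begin{equation}\label{milne}
|\Lambda_xh|^2+\int_0^\infty(1+z)^4\av{V^2}\,dz\lesssim\av{\mu_+h^2}.
\end{equation}
Thus $\Lambda_x$ extends to $L^2(\mu_+d\Omega)$. For $b\in\R$ define
\[
\cE_x(h,b,W)=\int_0^\infty(1+z)^4\av{|\mu\partial_zW+\cL W|^2}\,dz+\av{\mu_+|b+W(0)-h|^2}.
\]
Then for every $h\in L^2(\mu_+d\Omega)$, the infimum of $\cE_x(h,\Lambda_xh,W)$ over $W\in C_c^\infty([0,\infty)\times\Sp)$ is zero.
\end{lemma}

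\begin{proof}
For $h\ge0$ the partial sums of the series in the number of collisions increase. They are bounded by $\sup h$, because constants are solutions. This gives a bounded solution, and linearity gives one for every bounded $h$.

Let $U$ be any bounded solution. Then $\partial_z\av{\mu U}=0$ and $\partial_z\av{\mu^2U}=-\sigma\av{\mu U}$. Boundedness forces $\av{\mu U}=0$, so $b=3\av{\mu^2U}$ is constant. The function $V=U-b$ has $\av{\mu^2V}=0$, which implies $\av{V^2}\lesssim\av{|V^\perp|^2}$. Hence $E=\av{\mu V^2}=\av{\mu U^2}$ satisfies
\[
E'=-2\av{V\cL V}\le-c\av{V^2}\le-c|E| .
\]
As $E$ is bounded, $0\le E(z)\le E(0)e^{-cz}$, and $\int_z^\infty\av{V^2}\le E(z)/c$. Also $E(0)\le\av{\mu_+h^2}$. The inequality $E(0)\ge0$ gives $\av{|\mu|U(0)^2}\le2\av{\mu_+h^2}$, which bounds $b$. This proves \eqref{milne} with $\Lambda_xh=b$, and also uniqueness.

For the last claim we may assume that $h$ is bounded, by \eqref{milne}. Average $V(z+y)$ against a smooth probability density supported in $0<y<s$. The result $V_s$ is an exact solution. It belongs to $H^1(0,\infty;L^2(\Sp))$ with weight $(1+z)^4$. As $s\to0$, $V_s(0)\to h-b$ boundedly for $\mu>0$, so $\cE_x(h,b,V_s)\to0$. On that weighted space $\cE_x$ is continuous and $C_c^\infty([0,\infty)\times\Sp)$ is dense.
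\end{proof}

For inflow data $h$ with $|h|_-<\infty$ we put $(\Lambda h)(t,x)=\Lambda_xh(t,x,\cdot)$. This function is measurable, because the terms of the collision series are, and it lies in $L^2(\Sigma)$ by \eqref{milne}. If $h$ is isotropic, then $\Lambda h=h$.

The last lemma says that a Lipschitz boundary looks flat at scale $\e$ near most of its points.

\begin{lemma}\label{lem:flat}
Let $F(x,z,\nu)$ be a Borel function on $\overline X\times[0,\infty)\times\Sp$ that is continuous for $x$ near $\partial X$ and satisfies $|F|\le Ce^{-z}$. Then
\[
\lim_{\e\to0}\frac1\e\int_XF(x,d/\e,-\nabla d)\,dx=\int_{\partial X}\int_0^\infty F(x,z,n(x))\,dz\,dS .
\]
\end{lemma}

\begin{proof}
Compact subsets of $X$ do not contribute. So we may work in a chart where $X=\{x_3>\phi(x')\}$. Write $x=(x',\phi(x')+\e y)$, so that $\e^{-1}dx=dx'dy$ and $d(x)/\e\ge cy$. Let $\pi(x)$ be a measurable choice of nearest boundary point. Then $-\nabla d=(\pi(x)-x)/d(x)$ almost everywhere.

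Fix $y>0$ and a point $x'$ at which $\phi$ is differentiable. Magnified by $1/\e$ around $(x',\phi(x'))$, the boundary converges locally uniformly to the tangent plane. Nearest points on a plane are unique. Hence $d(x)/\e\to|n_3|y$ and $(\pi(x)-x)/d(x)\to n$. We conclude by dominated convergence, since $dx'=|n_3|\,dS$.
\end{proof}

\subsection{Convergence of the loss function}

The theorem below assumes no regularity of the solution and no compatibility of the data.

\begin{theorem}\label{thm:loss}
Assume (A). Let $\psi_0\in L^2(X)$ and $\mathcal Q\in L^2((0,T)\times X)$ be isotropic, and let $|h|_-<\infty$. Let these data, $T$, $k$ and $\sigma_a$ be independent of $\e$. Then
\[
\lim_{N\to\infty}\ \sup_{0<\e\le1}\ \inf_{\psi^{nn}\in\mathcal N_{N,\e}}\Loss_\e(\psi^{nn})=0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the limit of the loss.} Let $\rho(t,x)$, $g(t,x,\Omega)$ and $B(t,x,z,\Omega)$ be $C^1$ up to the boundary. Suppose that $B$ and its first derivatives are $O(e^{-z})$. Put $\tilde\psi_\e=\rho+\e g+B(t,x,d/\e,\Omega)$ and
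\begin{align*}
\Loss_0(\rho,g,B)={}&\|\partial_t\rho+\dv\av{\Omega g}+\sigma_a\rho-\mathcal Q\|^2+\|\Od\rho+\cL g\|^2\\
&+\|\rho(0)-\psi_0\|^2+\int_\Sigma\cE_x(h,\rho,B)\,dS\,dt .
\end{align*}
We claim that
\begin{equation}\label{limsup}
\limsup_{\e\to0}\Loss_\e(\tilde\psi_\e)\le2\,\Loss_0(\rho,g,B).
\end{equation}
The residual is $r_1+r_2$, where
\begin{align*}
r_1&=\e^{-1}(\Od\rho+\cL g)+\partial_t\rho+\Od g+\sigma_a\rho-\mathcal Q+O(\e),\\
r_2&=\e^{-2}\big[(\Od d)\,\partial_zB+\cL B\big]+O(\e^{-1}e^{-z}),\qquad z=d/\e .
\end{align*}
The first term of $r_1$ has zero angular mean. So the contribution of $r_1$ to $\Loss_{\rm GE}$ is at most $\|\av{r_1}\|^2+\e^2\|r_1^\perp\|^2$, which tends to the first line of $\Loss_0$. The contribution of $r_2$ is at most $\e^3\|(1+z)^2r_2\|^2$. By Lemma \ref{lem:flat} this tends to the integral over $\Sigma$ of the first term of $\cE_x$. Finally, $\Loss_{\rm IC}$ and $\Loss_{\rm BC}$ tend to the two remaining terms. This proves \eqref{limsup}.

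\emph{Step 2: the boundary layer.} Fix $\eta>0$. Choose a sequence $W_j\in C_c^\infty([0,\infty)\times\Sp)$ such that, for each integer $m$, its members supported in $z\le m$ are $C^1$ dense among all smooth functions supported there. By Lemma \ref{lem:milne}, for almost every $(t,x)\in\Sigma$ there is a first index $j$ with $\cE_x(h,\Lambda h,W_j)<\eta/|\Sigma|$. Let $\Sigma_j$ be the measurable set on which this index is $j$.

The function $\cE_x(h,\Lambda h,0)$ is integrable on $\Sigma$. So for large $J$, the function $B=\sum_{j\le J}1_{\Sigma_j}W_j$ satisfies
\begin{equation}\label{layer}
\int_\Sigma\cE_x(h,\Lambda h,B)\,dS\,dt<2\eta .
\end{equation}
The integral is continuous with respect to the $J$ coefficients in $L^2(\Sigma)$. We may therefore replace the functions $1_{\Sigma_j}$ by smooth functions on $\R^4$ and keep \eqref{layer}.

\emph{Step 3: the interior.} Consider the diffusion problem
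\begin{equation}\label{diff}
\partial_t\rho-\dv(a\nabla\rho)+\sigma_a\rho=\mathcal Q,\qquad\rho|_{t=0}=\rho_0,\qquad\rho|_\Sigma=b .
\end{equation}
Call the pair $(b,\rho_0)$ \emph{regular} if $b\in C^\infty(\R^4)$ and $\rho_0-b(0,\cdot)\in C_c^\infty(X)$. Regular pairs are dense in $L^2(\Sigma)\times L^2(X)$. Choose one within $\eta^{1/2}$ of $(\Lambda h,\psi_0)$, and let $\rho'$ be the variational solution of \eqref{diff}. The usual estimate, obtained by testing with $\partial_t(\rho'-b)$, gives $\rho'\in H^1((0,T)\times X)$. Hence $-a\nabla\rho'\in L^2(0,T;H(\dv;X))$.

On a Lipschitz domain, functions that are smooth up to the boundary are dense in both spaces. Let $\rho$ and $\mathbf J$ be smooth approximations of $\rho'$ and $-a\nabla\rho'$, and put $g=3\Omega\cdot\mathbf J$. Then $\av{\Omega g}=\mathbf J$ and $\Od\rho+\cL g=\Omega\cdot(\nabla\rho+\mathbf J/a)$. By \eqref{layer} and the trace theorem, close enough approximations satisfy
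\begin{equation}\label{small}
\Loss_0(\rho,g,B)\lesssim\eta,\qquad\|\rho-\rho'\|^2\le\eta .
\end{equation}

\emph{Step 4: small $\e$.} Since $B$ vanishes for large $z$, the function $y^{-1}B(t,x,-\log y,\Omega)$ is smooth for $0\le y\le1$. By Lemma \ref{lem:uat} we approximate it, $\rho$ and $g$ by networks in $C^1$. This changes $\Loss_0$ as little as we wish. By \eqref{limsup}, these three fixed networks give $\Loss_\e\lesssim\eta$ in \eqref{ansatz} for all $\e$ below some $\e_0>0$.

\emph{Step 5: $\e\in[\e_0,1]$.} Fix $\e$. We first approximate $\psi_\e$ by smooth functions in the graph norm of $\e\partial_t+\Od$ and in the $L^2$ norms of the initial and inflow traces. The truncations $\max(-m,\min(\psi_\e,m))$ converge in this sense, so it suffices to approximate a bounded function.

A partition of unity on the Lipschitz domain $(0,T)\times X$, inward translation and mollification in $(t,x)$ give uniformly bounded approximations in the graph norm. A subsequence converges uniformly on almost every space-time chord. So the traces converge almost everywhere, and in $L^2$ by dominated convergence. We then mollify in $\Omega$ and apply Lemma \ref{lem:uat}.

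This gives a network $G(t,x,\Omega)$ with $\Loss_\e(G)<\eta$. The inequality persists for nearby values of $\e$, and $G$ has the form \eqref{ansatz} with $g^{nn}=G/\e$. By compactness, finitely many networks serve for all $\e\in[\e_0,1]$. As $\eta$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Convergence of the DNN solution}

We now state the main estimate.

\begin{theorem}\label{thm:stab}
Assume (A), and let $\psi_0,\mathcal Q,h$ be square integrable. For every $0<\e\le1$ and every Lipschitz function $\psi$ on $[0,T]\times\overline X\times\Sp$,
\[
\|\psi-\psi_\e\|_*^2\le C\,\Loss_\e(\psi).
\]
The constant $C$ depends only on $X$ and the constants in (A). It does not depend on $\e$, $T$, $\sigma_a$, the data or $\psi$.
\end{theorem}

In particular the bound holds for the unweighted loss of \cite{CLM}. The proof is by duality from the following lemma. For $s=s_0$, the energy estimate gives only $|\varphi|_+\lesssim\e^{1/2}\|f\|$, and the lemma improves $\e^{1/2}$ to $\e$.

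\begin{lemma}\label{lem:key}
Let $\e\le s\le s_0$, let $f\in L^2(X\times\Sp)$ vanish outside $X_s\times\Sp$, and put $M=s^{1/2}\|f\|$. The solution of $\cT\varphi=f$, $\varphi|_{\gamma_-}=0$ satisfies
\begin{equation}\label{key}
|\varphi|_+\lesssim\e M,\qquad\|\varphi\|_{X_\ell}\lesssim\ell^{3/2}M\quad\text{for all }\ell\ge\e .
\end{equation}
\end{lemma}

\begin{proof}
In Steps 1--3 we assume that $k$ has a bounded $x$-gradient on all of $X$. Put $\delta=\e^{1/2}M$, and note that $\e\|f\|\le\delta$.

\emph{Step 1: the diffusion approximation.} Let $u\in H^1_0(X)$ solve $-\dv(a\nabla u)=\av f$. By \eqref{poin}, $\|\nabla u\|^2\lesssim\|f\|\|u\|_{X_s}\lesssim s\|f\|\|\nabla u\|$. Hence $\|\nabla u\|\lesssim s\|f\|$, and then $\|\Delta u\|\lesssim\|f\|$. Lemma \ref{lem:rel} and \eqref{poin} give
\[
\|\nabla u\|_{X_\ell}\lesssim\ell^{1/2}M,\qquad\|u\|_{X_\ell}\lesssim\ell^{3/2}M\qquad(\ell>0).
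\]
Let $\theta\in C_c^\infty(X)$ equal $1$ on $X\setminus X_\e$, with $|\nabla^j\theta|\lesssim\e^{-j}$ for $j\le2$. Then
\[
\|\nabla^2u\|_{X\setminus X_\e}\le\|\Delta(\theta u)\|\lesssim\|f\|+\e^{-1}\|\nabla u\|_{X_\e}+\e^{-2}\|u\|_{X_\e}\lesssim\delta/\e .
\]
The corrector $g=-\sigma^{-1}\Od u$ is odd in $\Omega$ and satisfies
\begin{equation}\label{corr}
\cL g=-\Od u,\qquad\av{\Od g}=\av f,\qquad\|g\|_{X_\ell}\lesssim\ell^{1/2}M,\qquad\e\|\Od g\|_{X\setminus X_\e}\lesssim\delta .
\end{equation}

\emph{Step 2: the remainder.} Put
\[
R=\varphi-u,\qquad v=\varphi^\perp-\e g,\qquad D=\|v\|/\e .
\]
Then $R=0$ on $\gamma_-$, $R=\varphi$ on $\gamma_+$, and $R-\e g=\av R+v$. By \eqref{corr},
\begin{equation}\label{rem}
\e^{-1}\Od R+\e^{-2}\cL v=f .
\end{equation}
This equation, \eqref{poin} and $R^\perp=v+\e g$ give
\begin{equation}\label{R}
\|\Od R\|\lesssim D+\delta,\qquad\|R\|_{X_{2\e}}+\e\|g\|_{X_{2\e}}\lesssim\e(D+\delta).
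\end{equation}
Multiplying \eqref{rem} by $R-\e g$, we obtain
\begin{equation}\label{energy}
\frac1{2\e}|\varphi|_+^2+k_0D^2\le I(f,g),\qquad\text{where}\quad I(f',g')=(f',R-\e g)+(g',\Od R).
\end{equation}

\emph{Step 3: the estimate of $I$.} Let $f',g'\in L^2$, where $g'$ is odd in $\Omega$, $\Od g'$ is locally square integrable, and $\av{\Od g'}=\av{f'}$. Let $\chi=\min\{1,(d/\e-1)_+\}$. The function $\Od g'$ is even in $\Omega$ and $g$ is odd, so
\[
(g',\Od(\chi R))=-(\chi\,\Od g',R)=-(\chi\,\Od g',R-\e g).
\]
Since $f'-\Od g'$ has zero angular mean, it follows that
\[
I(f',g')=\big(f',(1-\chi)(R-\e g)\big)+\big(g',\Od((1-\chi)R)\big)+\big(\chi(f'-\Od g'),v\big).
\]
The first two integrands vanish outside $X_{2\e}$, and the third vanishes in $X_\e$. By \eqref{R},
\begin{equation}\label{I}
|I(f',g')|\lesssim\big(\e\|f'\|+\|g'\|_{X_{2\e}}+\e\|\Od g'\|_{X\setminus X_\e}\big)(D+\delta).
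\end{equation}
For $(f',g')=(f,g)$ the first factor is $\lesssim\delta$. Now \eqref{energy} yields
\begin{equation}\label{D}
D\lesssim\delta,\qquad|\varphi|_+\lesssim\e^{1/2}\delta=\e M .
\end{equation}
For $\ell\ge\e$ we get $\|\varphi^\perp\|_{X_{3\ell}}\le\e D+\e\|g\|_{X_{3\ell}}\lesssim\e\ell^{1/2}M$. Since $\Od\varphi=\e f-\e^{-1}\cL\varphi^\perp$, inequality \eqref{poin} gives the second bound in \eqref{key}.

\emph{Step 4: general kernels.} Now assume only (A). The energy estimate and \eqref{poin} give
\[
\e^{-2}\|\varphi^\perp\|^2\lesssim\|f\|\|\varphi\|_{X_s}\lesssim s\|f\|\big(\e^{-1}\|\varphi^\perp\|+\e\|f\|\big).
\]
Using the equation and \eqref{poin} once more,
\begin{equation}\label{crude}
\e^{-1}\|\varphi^\perp\|+\|\Od\varphi\|+\|\varphi\|\lesssim s\|f\|\lesssim M .
\end{equation}
Let $\zeta$ be smooth, equal to $1$ on $X_{d_0/4}$ and to $0$ on $X\setminus X_{d_0/2}$. Put $p=\sigma^{-1}\Od\zeta$ and $\tilde\varphi=(\zeta-\e p)\varphi$. Since $\cL p=\Od\zeta$,
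\[
\cT\tilde\varphi=\zeta f+f_1,\qquad f_1=\e^{-1}\big[(\Od\zeta)\varphi^\perp-\cL(p\varphi^\perp)\big]-\Od(p\varphi).
\]
By \eqref{crude}, $\|f_1\|\lesssim M$. The equation for $\tilde\varphi$ involves $k$ only on $X_{d_0/2}$. Interpolating between $k$ and the constant $k_0$ outside this set, we may take $k$ to have a bounded gradient on $X$. Apply Steps 1--3 to $\zeta f$, and to $f_1$ with $s_0$ in place of $s$. This gives \eqref{key} for $\tilde\varphi$, which equals $\varphi$ on $X_{d_0/4}$. For $\ell>d_0/4$, the second bound in \eqref{key} follows from \eqref{crude}.
\end{proof}

\begin{lemma}\label{lem:stat}
The stationary solution of $\cT\Psi=r$, $\Psi|_{\gamma_-}=\beta$ satisfies $\|\Psi\|_*\lesssim\|\omega r\|+|\beta|_-$.
\end{lemma}

\begin{proof}
Splitting $X$ into dyadic layers shows that every $F$ satisfies
\begin{equation}\label{dyadic}
\|F/\omega\|^2\lesssim\|F\|^2+\e^{-3}\sum_{j\ge0}2^{-4j}\|F\|^2_{X_{2^j\e}} .
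\end{equation}
Let $f,\varphi,M$ be as in Lemma \ref{lem:key}. Then \eqref{key} and \eqref{dyadic} give $\|\varphi/\omega\|\lesssim M$. Write $\check F(x,\Omega)=F(x,-\Omega)$. The function $\check\varphi$ solves the adjoint equation with source $\check f$ and vanishes on $\gamma_+$. Put $Z=\|\omega r\|+|\beta|_-$. By Green's formula and \eqref{key},
\[
(\Psi,\check f)=(r,\check\varphi)+\frac1\e\int_{\gamma_-}\beta\,\check\varphi\,|n\cdot\Omega|\,dS\,d\Omega\lesssim Z\,s^{1/2}\|f\| .
\]
Hence $\|\Psi\|_{X_s}\lesssim s^{1/2}Z$ for $\e\le s\le s_0$, and so for all $s\ge\e$. Now \eqref{dyadic} gives $\|\Psi/\omega\|\lesssim Z/\e$. Finally, the energy estimate gives $|\Psi|_+^2\le|\beta|_-^2+2\e(r,\Psi)\lesssim Z^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
The error $e=\psi-\psi_\e$ solves \eqref{eq} with source $r$, initial value $e_0=\psi(0)-\psi_0$ and inflow $\beta=\psi-h$. Put $r''=1_{\{\omega\ge\e\}}r^\perp$ and $r'=r-r''$. Then
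\[
\Loss_\e(\psi)=\|\omega r'\|^2+|\beta|_-^2+\e^2\|r''\|^2+\|e_0\|^2 .
\]
Split $e=e'+e''$. Here $e'$ has source $r'$, zero initial value and inflow $\beta$, while $e''$ has source $r''$, initial value $e_0$ and zero inflow.

Since $\av{r''}=0$ and $\sigma_a\ge0$, the energy estimate gives
\[
\e^{-1}\|(e'')^\perp\|+\e^{-1/2}|e''|_+\lesssim\|e_0\|+\e\|r''\| .
\]
The same bound then holds for the norm of $(\e\partial_t+\Od+\e\sigma_a)e''=\e r''-\e^{-1}\cL e''$. By \eqref{point}, $\|e''\|_{X_s}\lesssim s(\|e_0\|+\e\|r''\|)$ for $\e\le s\le s_0$. Thus $\|e''\|_*\lesssim\|e_0\|+\e\|r''\|$.

For $e'$ we use positivity. Extend $e',r',\beta$ by zero to negative times. Then $e'$ satisfies \eqref{mild} with two changes: a function at the point $x-y\Omega$ is evaluated at time $t-\e y$, and $A$ is decreased by the absorption. Take the $L^2(0,T)$ norm and apply Minkowski's inequality. We find that
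\[
E(x,\Omega)=\|e'(\cdot,x,\Omega)\|_{L^2(0,T)}
\]
satisfies \eqref{mild} with ``$\le$'', for the data $\|r'\|_{L^2(0,T)}$ and $\|\beta\|_{L^2(0,T)}$. So $E$ lies below the stationary solution with these data, in $X\times\Sp$ and then, by \eqref{mild}, on $\gamma_+$. Lemma \ref{lem:stat} gives $\|e'\|_*\lesssim\|\omega r'\|+|\beta|_-$.
\end{proof}

Theorems \ref{thm:loss} and \ref{thm:stab} together give uniform convergence of minimizers.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:loss}, let $\psi_{N,\e}$ minimize $\Loss_\e$ over $\mathcal N_{N,\e}$ up to an additive error $1/N$. Then
\[
\sup_{0<\e\le1}\|\psi_{N,\e}-\psi_\e\|_*\to0\qquad\text{as }N\to\infty .
\]
\end{corollary}

\begin{remark}
\normalfont The size $\e^{3/2}$ of the weight in the layer cannot be lowered in Theorem \ref{thm:stab}. Take zero data and $\psi=\vartheta(d/\e)$ with $0\ne\vartheta\in C_c^\infty(0,1)$. Then $\|\psi\|_*$ stays bounded below as $\e\to0$, while $\Loss_{\rm BC}=0$, $\Loss_{\rm IC}=O(\e)$ and $\|r\|=O(\e^{-3/2})$.
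\end{remark}

\section{The diffusion limit}\label{sec:limit}

The two theorems above also determine the limit of the exact solution.

\subsection{Lipschitz domains}

The function $\Lambda h$ depends on the normal, so in general it is only measurable, even for smooth $h$. We therefore need solutions of \eqref{diff} with $L^2$ boundary data.

\begin{theorem}\label{thm:limit}
Under the assumptions of Theorem \ref{thm:loss}, the solution map $(b,\rho_0)\mapsto\rho$ of \eqref{diff} extends from regular pairs to a continuous map $L^2(\Sigma)\times L^2(X)\to L^2((0,T)\times X)$. If $\rho_h$ is the solution with data $(\Lambda h,\psi_0)$, then
\[
\psi_\e\to\rho_h\quad\text{in }L^2((0,T)\times X\times\Sp)\qquad\text{as }\e\to0 .
\]
\end{theorem}

\begin{proof}
First suppose that $(h,\psi_0)=(b,\rho_0)$ is a regular pair, with diffusion solution $\rho'$. Step 3 of the proof of Theorem \ref{thm:loss}, with $B=0$, gives \eqref{small} for every $\eta>0$. By \eqref{limsup} and Theorem \ref{thm:stab}, $\psi_\e\to\rho'$ in $L^2$. Applying Theorem \ref{thm:stab} to $\psi=0$ and letting $\e\to0$, we get
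\[
\|\rho'\|\lesssim\|b\|_{L^2(\Sigma)}+\|\rho_0\|+\|\mathcal Q\| .
\]
By linearity the solution map extends as claimed.

For general data, take $\rho',\rho,g,B$ from Steps 2 and 3 of the same proof. By the last estimate and \eqref{small}, $\|\rho-\rho_h\|^2\lesssim\eta$. By \eqref{limsup} and Theorem \ref{thm:stab}, $\limsup\|\psi_\e-\tilde\psi_\e\|^2\lesssim\eta$. Finally $\tilde\psi_\e\to\rho$ in $L^2$, and $\eta$ is arbitrary.
\end{proof}

\subsection{Rates for the stationary problem}

We use two classical facts about the harmonic function $\rho$ with boundary values $b$ on a bounded Lipschitz domain. They follow from the nontangential maximal function estimates of \cite{D,JK}; see \cite{Mi} for disconnected boundaries:
\begin{equation}\label{harm}
\|\rho\|\lesssim\|b\|_{L^2(\partial X)},\qquad\|\nabla\rho\|_{X_\ell}\lesssim\ell^{1/2}\|b\|_{H^1(\partial X)}\quad(\ell>0).
\end{equation}

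\begin{theorem}\label{thm:rate}
Assume (A), with $k$ independent of $x$, and let $\mathcal Q\in L^2(X)$. Let $\psi$ and $\rho$ solve
\[
\cT\psi=\mathcal Q,\quad\psi|_{\gamma_-}=h,\qquad\qquad-a\Delta\rho=\mathcal Q,\quad\rho|_{\partial X}=\Lambda h .
\]
\begin{itemize}
\item[(a)] If $h=b(x)\in H^1(\partial X)$, then $\|\psi-\rho\|\lesssim\e\,(\|b\|_{H^1(\partial X)}+\|\mathcal Q\|)$.
\item[(b)] Let $X$ be a Lipschitz polyhedron, not necessarily convex. Let $h$ be bounded, and Lipschitz in $x$ on each face, uniformly in $\Omega$. Then $\|\psi-\rho\|\le C\e^{1/2}$, with $C$ independent of $\e$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $M'=\|b\|_{H^1(\partial X)}+\|\mathcal Q\|$ and $g'=-\sigma^{-1}\Od\rho$. Split $\rho$ into a harmonic function and a function in $H^1_0(X)$. For the first, use \eqref{harm} and sum the interior estimates for second derivatives over dyadic layers. For the second, use \eqref{corr}. This gives
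\[
\|g'\|\lesssim M',\qquad\|g'\|_{X_{2\e}}+\e\|\Od g'\|_{X\setminus X_\e}\lesssim\e^{1/2}M' .
\]
Take any $f\in L^2(X\times\Sp)$, and let $\varphi,u,g,R,v$ be as in the proof of Lemma \ref{lem:key}, with $s=s_0$. The function $\check\psi-\rho$ vanishes on $\gamma_+$. Green's formula gives
\[
(\check\psi-\rho,f)=(\mathcal Q,\varphi)+\e^{-1}(\Od\rho,v+\e g).
\]
We have $(\Od\rho,g)=-\int_Xa\nabla\rho\cdot\nabla u=-(\mathcal Q,u)$ and $(\mathcal Q,g)=0$. By \eqref{rem},
\[
\e^{-1}(\Od\rho,v)=-\e^{-1}(g',\cL v)=(g',\Od R-\e f).
\]
Hence $(\check\psi-\rho,f)=I(\mathcal Q,g')-\e(g',f)$. By \eqref{I} and \eqref{D}, this is $\lesssim\e M'\|f\|$.

(b) Here constants may depend on the data. By \eqref{milne}, $b=\Lambda h$ is bounded and Lipschitz on each face. Let $b_\e=b\min\{1,\dist(x,\text{edges})/\e\}$. Then
\[
\|b-b_\e\|_{L^2(\partial X)}=O(\e^{1/2}),\qquad\|b_\e\|_{H^1(\partial X)}=O(\e^{-1/2}).
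\]
Let $\psi'$ solve $\cT\psi'=\mathcal Q$ with inflow $b_\e$. By (a) and \eqref{harm}, $\|\psi'-\rho\|=O(\e^{1/2})$.

For a face $F$ write $x=x'-yn$, with $x'\in F$ and $y>0$. Let $V(x';z,\Omega)$ be the function of Lemma \ref{lem:milne} for the data $h(x',\cdot)$. By \eqref{milne} and linearity, $V$ and $\nabla_{x'}V$ are bounded in $L^2((1+z)^4dz\,d\Omega)$. For small $c>0$, the set $\{0<y<c\dist(x',\partial F)\}$ lies in $X$. Put
\[
\theta_F=\min\big\{1,(c\dist(x',\partial F)-y)_+/\e\big\},\qquad B_F=\theta_F\,V(x';y/\e,\Omega)
\]
on this set, and $B_F=0$ elsewhere. Then $\|B_F\|=O(\e^{1/2})$ and
\[
\cT B_F=\e^{-1}\big(V\,\Od\theta_F+\theta_F\,\Omega\cdot\nabla_{x'}V\big).
\]
We have $|\nabla\theta_F|=O(1/\e)$. For each $y$, the set of $x'$ where $\nabla\theta_F\ne0$ has area $O(\e)$. Since $d(x)\le y$, also $\omega^2\le\e^3(1+y/\e)^4$. Hence $\|\omega\cT B_F\|^2=O(\e)$.

The inflow trace of $\psi-\psi'-\sum_FB_F$ is bounded, and it vanishes outside an $O(\e)$ neighbourhood of the edges. By Lemma \ref{lem:stat}, this function has $L^2$ norm $O(\e^{1/2})$. The claim follows.
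\end{proof}

\begin{remark}
\normalfont The mean square is the weakest $L^p$ boundary loss that works on all Lipschitz domains. Suppose that Lemma \ref{lem:stat} held with an $L^p$ norm of $\beta$, where $1<p<2$. By part (a), harmonic functions would satisfy $\|\rho\|\le C\|\rho\|_{L^p(\partial X)}$. By duality, the solution $u\in H_0^1(X)$ of $-\Delta u=1$ would have $\partial_nu\in L^{p/(p-1)}(\partial X)$. At distance $\ell$ from a re-entrant edge of opening $\alpha$, $|\partial_nu|$ is of order $\ell^{\pi/\alpha-1}$. So this fails when $p\pi\le\alpha<2\pi$.
\end{remark}

\section{Conclusions and future work}\label{sec:con}

Under assumption (A), the loss \eqref{loss} controls the error on every bounded Lipschitz domain, uniformly in the Knudsen number and the final time. For isotropic initial data and source, networks of the form \eqref{ansatz} make it small at a size independent of the Knudsen number. The same estimates give the diffusion limit for anisotropic $L^2$ inflow data on such domains.

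Our results concern the loss as an integral. We have not estimated the error of sampling it, nor shown that a training algorithm finds a minimizer. Theorem \ref{thm:loss} gives no rate in the number of neurons, which would require assumptions on the regularity of the data and the boundary. It also remains to treat material interfaces that reach the boundary, and media that contain both thick regions and voids.

\end{document}
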